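# On the number of directions needed in Berry–Esseen type estimates for randomized martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sums of $n$ martingale differences with unit conditional variances and bounded fourth moments are known to be normal up to an error $O((\log n)^2/n)$, on average over weights that are uniform on the sphere. We determine what remains of this rate when the sphere is replaced by a list of $M$ directions. If the list is drawn uniformly at random then, with high probability and up to logarithmic factors, the worst average Kolmogorov distance over this class is $(nM)^{-1/3}$ for $M\le n^{1/2}$, is $n^{-1/4}M^{-1/2}$ for $n^{1/2}\le M\le n^{3/2}$, and is $1/n$ beyond. A single martingale attains this order in all $M$ directions at once. The lower bound for the average holds without logarithms for every list giving enough weight to the last coordinates. Among all lists, the best rate is $(nM)^{-1/2}+1/n$, again up to logarithmic factors.

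## 1 Introduction

Fix $\alpha>3$. Let $\mathcal M_n$ be the class of random vectors $d=(d_1,\dots,d_n)$, adapted to a filtration $(\mathcal F_k)_{0\le k\le n}$, such that
$$\mathbb E_{k-1}(d_k)=0,\qquad \mathbb E_{k-1}(d_k^2)=1,\qquad \mathbb E(d_k^4)\le\alpha ,\tag{1}$$
where $\mathbb E_k=\mathbb E(\cdot|\mathcal F_k)$. No stationarity is assumed. For $\theta$ in the unit sphere $S^{n-1}$, and $\Phi$ the standard normal distribution function, let
$$\kappa(\theta,d)=\sup_{x\in\mathbb R}|\mathbb P(\langle\theta,d\rangle\le x)-\Phi(x)| .$$

For independent variables, Klartag and Sodin [10] proved that $\kappa(\theta,d)=O(1/n)$ for most $\theta$. In the iid case they also exhibited one vector, with all coordinates of order $n^{-1/2}$, which gives this rate for every law satisfying (1). Dependent variables were studied by Bobkov, Chistyakov and Götze [1, 2] under correlation conditions, and Klartag [9] recently obtained the rate $1/n$ for isotropic log-concave vectors. Stationary martingale differences were treated in [4].

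For the non stationary case, let $\mu_{n-1}$ be the uniform law on the sphere. Theorem 1 of Dedecker, Merlevède, Peligrad and Vishakha [5] implies that
$$\sup_{d\in\mathcal M_n}\int\kappa(\theta,d)\,\mu_{n-1}(d\theta)\ll\frac{(\log n)^2}{n}.\tag{2}$$
They contrast (2) with the case of equal weights. There, following an example of Bolthausen [3], Dedecker, Merlevède and Rio [6, Proposition 3.1] constructed a vector satisfying (1), with $\alpha=28$, for which $\kappa\ge0.06\,n^{-1/3}$.

One direction may therefore give $n^{-1/3}$, while the whole sphere gives nearly $1/n$. In this paper we ask how far the randomization in (2) can be reduced. A list $\theta^1,\dots,\theta^M$ is fixed, and the weight vector is picked uniformly from it. The law of the martingale may depend on the list, but not on the vector picked. We know of no earlier result between the two extremes above. We find the order of the worst error for every $M$, up to powers of $\log n$ which we do not optimize. In particular, a sample from the sphere must have about $n^{3/2}$ points to reproduce (2).

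The results are stated in Section 2, where we also describe the example behind the lower bounds. Section 3 contains the proofs.

We write $\lambda=\log n$, and $|\cdot|$ for the Euclidean norm. The notation $A\ll B$ means $A\le CB$ with $C$ depending only on $\alpha$, and $A\lesssim B$ means $A\ll\lambda^CB$ with $C$ absolute. A quantity is *negligible* if it is $\ll e^{-c\lambda^2}$ for an absolute $c>0$. It remains so after multiplication by a fixed power of $n$.

## 2 Main results

Define
$$r(n,M)=\begin{cases}(nM)^{-1/3}&\text{if }1\le M\le n^{1/2},\\ n^{-1/4}M^{-1/2}&\text{if }n^{1/2}\le M\le n^{3/2},\\ n^{-1}&\text{if }M\ge n^{3/2}.\end{cases}$$

**Theorem 1.** *There are an absolute constant $C$ and an integer $n_0(\alpha)$ such that the following holds for $n\ge n_0(\alpha)$ and all $M\ge1$. If $\theta^1,\dots,\theta^M$ are independent with law $\mu_{n-1}$ then, outside an event of probability at most $1/n$,*
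$$\frac{r(n,M)}{(\log n)^C}\le\sup_{d\in\mathcal M_n}\min_{i\le M}\kappa(\theta^i,d)\le\sup_{d\in\mathcal M_n}\frac1M\sum_{i=1}^M\kappa(\theta^i,d)\le(\log n)^C\,r(n,M).$$

For the average, the lower bound needs neither logarithms nor a random list.

**Theorem 2.** *Let $n\ge2$, $0<a\le1$, $\theta^1,\dots,\theta^M\in S^{n-1}$ and $\ell=\lceil(n/M^2)^{1/3}\rceil$. Assume that*
$$\sum_{k>n-\ell}(\theta^i_k)^2\ge\frac{a\ell}{n}\quad\text{for at least }aM\text{ indices }i.\tag{3}$$
*Then there is $d\in\mathcal M_n$ such that $M^{-1}\sum_i\kappa(\theta^i,d)\ge c\,r(n,M)$, where $c>0$ depends only on $a$ and $\alpha$.*

**Remark 3.** The minimum in Theorem 1 shows that it does not help to select the best vector of the list after seeing the law of $d$. If $M\le n^{3/2-\epsilon}$ with $0<\epsilon\le1$, one martingale has error at least $n^{-1+\epsilon/2}(\log n)^{-C}$ in every sampled direction.

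Condition (3) holds when all coordinates have modulus at least $\sqrt{a/n}$. This covers equal weights, normalized sign vectors and the vector of [10]. For $n^{1/2}\le M\le n^{3/2}$, the example in Theorem 2 differs from an iid normal sequence only in its last term, which is conditionally either normal or bounded. Higher moments therefore do not improve the rate in this range.

### 2.1 Comparison with other lists of weights

Condition (3) cannot be dropped: weights which decrease geometrically do better than a sample from the sphere.

**Proposition 4.** *(i) For any $\theta^1,\dots,\theta^M\in S^{n-1}$, there is $d\in\mathcal M_n$ with independent coordinates such that*
$$\frac1M\sum_i\kappa(\theta^i,d)\gg\frac1{\sqrt{nM}}+\frac1n.$$

*(ii) Let $(H_{ik})$ be an $M\times n$ submatrix of a Sylvester–Hadamard matrix of order at most $2\max(M,n)$. Let $\theta^i$ be the unit vector proportional to $(H_{ik}\,n^{-2k/n})_{k\le n}$. For $n\ge n_0(\alpha)$,*
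$$\sup_{d\in\mathcal M_n}\frac1M\sum_i\kappa(\theta^i,d)\lesssim\frac1{\sqrt{nM}}+\frac1n .$$

Up to logarithms, the rate $1/n$ thus requires one direction for iid variables. For $\mathcal M_n$ it requires $n$ well chosen directions, or $n^{3/2}$ uniform ones.

### 2.2 Example

As in [3, 6], we modify the end of a normal sequence according to its past. The new point is to make one modification act on many directions.

Let $1\le\ell\le n$ and $m=n-\ell$. Let $Z=(Z_k)_{k\le n}$ be iid standard normal. Let $(\zeta_k)_{m<k\le n}$ be iid and independent of $Z$, taking each of the values $\pm\sqrt{10\ell}$ with probability $1/(20\ell)$, and the value $0$ otherwise. All the $\zeta_k$ vanish with probability at least $9/10$.

Let $P\in[0,1]$ be a function of $(Z_1,\dots,Z_m)$. Set $d_k=Z_k$ for $k\le m$. At time $m$, toss a coin with success probability $P$. For all $k>m$, set $d_k=\zeta_k$ in case of success and $d_k=Z_k$ otherwise. The first two conditions in (1) hold, and
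$$\mathbb E(d_k^4)\le3+10\,\ell\,\mathbb E(P).\tag{4}$$
For $\theta\in\mathbb R^n$ and $g$ bounded,
$$\mathbb Eg(\langle\theta,d\rangle)-\mathbb Eg(\langle\theta,Z\rangle)=\mathbb E\Big[P\,\psi\Big(\sum_{k\le m}\theta_kZ_k\Big)\Big],\tag{5}$$
where
$$\psi(s)=\mathbb Eg\Big(s+\sum_{k>m}\theta_k\zeta_k\Big)-\mathbb Eg\Big(s+\sum_{k>m}\theta_kZ_k\Big).$$

A success usually freezes all the weighted sums at time $m$. For Theorem 1, we shall freeze them when unusually many are close to the origin.

## 3 Proofs

Except in the proofs of Theorem 2 and Proposition 4(i), $n$ is assumed large. Since $\kappa$ depends only on the law of $d$, we may use the natural filtration and regular conditional laws.

### 3.1 Preliminary results

If $g$ has total variation $\|g\|_{BV}$, integration by parts gives
$$|\mathbb Eg(\langle\theta,d\rangle)-\mathbb Eg(\langle\theta,Z\rangle)|\le\|g\|_{BV}\,\kappa(\theta/|\theta|,d).\tag{6}$$
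Fix a smooth probability density $\rho$ supported in $[3/4,1]$, and let $g_0(x)=\int e^{\mathrm itx}\rho(t)\,dt$. This is a Schwartz function.

Let $\varepsilon$ be a vector of iid symmetric signs. Since $0<\cos s\le e^{-s^2/2-s^4/12}$ on $[-1,1]$, applying (6) to $\mathrm{Re}\,g_0$ gives the known bound
$$\kappa(\theta,\varepsilon)\gg\sum_k\theta_k^4\ge1/n\qquad(\theta\in S^{n-1}).\tag{7}$$
This proves the lower bounds in Theorems 1 and 2 when $M\ge n^{3/2}$.

For $d\in\mathcal M_n$, put $h_k=\mathbb E_{k-1}(d_k^3)$ and $q_k=\mathbb E_{k-1}(d_k^4)$. Then $q_k\ge1$ and $|h_k|\le\mathbb E_{k-1}|d_k|^3\le\sqrt{q_k}$. Let $I_L=\{n-L+1,\dots,n\}$. We denote by $\langle\cdot,\cdot\rangle_L$ and $|\cdot|_L$ the scalar product and the norm on these coordinates.

For $s\in[-1,1]^{I_L}$ and $x,y\in\mathbb R^{I_L}$, set $\varphi_k=s_kx_k+s_k^3y_k/6$ and
$$R_k=e^{\mathrm i\varphi_k}-e^{-s_k^2/2}-\mathrm is_kx_k+\tfrac12s_k^2(x_k^2-1)+\tfrac{\mathrm i}6s_k^3(x_k^3-y_k),$$
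$$R(s,x,y)=\sum_kR_k\exp\Big(\mathrm i\sum_{j<k}\varphi_j-\tfrac12\sum_{j>k}s_j^2\Big),$$
where all indices range over $I_L$. The next lemma plays the role of the Principle of Conditioning in [5]. We shall need the explicit form of its remainder.

**Lemma 5.** *For $d\in\mathcal M_n$,*
$$\mathbb E_{n-L}\exp\Big(\mathrm i\langle s,d\rangle_L+\frac{\mathrm i}6\sum_{k\in I_L}s_k^3h_k\Big)=e^{-|s|_L^2/2}+\mathbb E_{n-L}R(s,d,h).$$
*Moreover $|R_k|\ll s_k^4(1+x_k^4+y_k^2)$ and $|R_k|\ll1+|x_k|^3+|y_k|$.*

**Proof.** Take $(x,y)=(d,h)$ and sum the increments of $\exp(\mathrm i\sum_{j\le k}\varphi_j-\frac12\sum_{j>k}s_j^2)$. The identity follows, because the last three terms of $R_k$ are centered given $\mathcal F_{k-1}$. The first bound follows from $|e^{\mathrm i(u+v)}-e^{\mathrm iu}-\mathrm iv|\le|uv|+v^2$ and Taylor's formula. The second is immediate. $\square$

### 3.2 Proof of Theorem 2

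By (7), we may assume $M\le n^{3/2}$. Let $J$ be the set of indices satisfying the inequality in (3), and let $w=\frac14\sqrt{a\ell/n}$. We use the example of Section 2.2, and write $X_i=\sum_{k\le m}\theta_k^iZ_k$.

Let $(x_i)_{i\in J}$ be uniform on $[-2,2]$ and $(\sigma_i)_{i\in J}$ be symmetric signs, all independent of each other and of $Z$. Let $\psi_i$ be the function in (5) associated with $\theta^i$ and $g=\mathbf 1_{[x_i-w,x_i+w]}$. If $|s-x_i|\le w$, then (3) gives
$$\psi_i(s)\ge\frac9{10}-\frac{2w}{\sqrt{2\pi a\ell/n}}\ge\frac12 .$$
Define
$$N=\#\{i\in J:|X_i-x_i|\le w\},\qquad\Psi=\sum_{i\in J}\sigma_i\psi_i(X_i),\qquad P=\mathbf 1_{\{N\ge1,\ \Psi>0\}}.$$
Put $G=\mathbb E_Z(P\Psi)$ and $B=\ell\,\mathbb E_Z(P)$, where $\mathbb E_Z$ integrates over $Z$ only. These are functions of $(x,\sigma)$.

Given $Z$, the variable $N$ is a sum of independent Bernoulli variables $\beta_i$ with parameters $p_i\le w/2$. We have $p_i=w/2$ when $|X_i|\le1$, an event of probability at least $1/2$. By Khintchine's and Jensen's inequalities,
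$$\mathbb EG\gg\mathbb E\sqrt N=\sum_{i\in J}\mathbb E\frac{\beta_i}{(1+\sum_{j\ne i}\beta_j)^{1/2}}\gg\frac{aMw}{\sqrt{1+Mw}} .$$
Also $\mathbb EB\le\ell\min(1,Mw/2)\le1$. Indeed, $\ell=1$ if $M\ge\sqrt n$, and $\ell\le2(n/M^2)^{1/3}$ otherwise.

We can therefore fix $(x,\sigma)$ such that $G\ge\frac12(1+B)\,\mathbb EG$. Use the success probability $cP/(1+B)$, with $c=\min(1,(\alpha-3)/10)$. By (4), $d\in\mathcal M_n$. By (5) and (6),
$$\frac2M\sum_i\kappa(\theta^i,d)\ge\frac{cG}{M(1+B)}\gg\frac{aw}{\sqrt{1+Mw}} .$$
Up to constants depending on $a$, the last quantity is $(nM)^{-1/3}$ if $M\le\sqrt n$, and $n^{-1/4}M^{-1/2}$ otherwise. $\square$

### 3.3 Some properties of a random list

We write $\theta^i=\xi_i/|\xi_i|$, where the entries $\xi_{ik}$ are iid standard normal, and we set $S_k^i=\sum_{j\le k}\xi_{ij}d_j$. We assume $M\le n^2$ until the last paragraph of Section 3.7.

Let $\nu$ be the standard Gaussian law conditioned on $Q=[-\lambda,\lambda]^n$. It is a product of symmetric laws, and its density with respect to the Gaussian law is at most $2$. For $y\in\mathbb R^{I_L}$, let
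$$A(z,y)=\sum_{k\in I_L}z_k^3y_k,$$
and let $\bar A(z,y)$ be the nearest point to $A(z,y)$ in $[-\lambda^4|y|_L,\lambda^4|y|_L]$.

**Lemma 6.** *Outside an event of negligible probability, the following hold.*

*(i) $\xi_i\in Q$ for all $i$.*

*(ii) $\big|\sum_{k\in I}\xi_{ik}\xi_{jk}-|I|\mathbf 1_{i=j}\big|\le\lambda^2\sqrt{|I|}$ for all $i,j$ and all intervals $I\subset\{1,\dots,n\}$.*

*(iii) $\sum_i|A-\bar A|^2(\xi_i,y)\lesssim L|y|_L^2$ for all $L$ and all $y\in\mathbb R^{I_L}$.*

**Proof.** Items (i) and (ii) follow from the Gaussian tail bound, Bernstein's inequality and a union bound.

Given (i), the $\xi_i$ are iid with law $\nu$. If $|y|_L=1$, Hoeffding's inequality gives
$$\nu(|A-\bar A|>u)\le2e^{-\lambda^2/2}e^{-u^2/(2\lambda^6)}\qquad(u\ge0).\tag{8}$$
Hence $\int\exp(|A-\bar A|^2/(4\lambda^6))\,d\nu\le1+2e^{-\lambda^2/2}$. So the sum in (iii) exceeds $4\lambda^8L$ with probability at most $2e^{-\lambda^2L}$. Take a union bound over $L$ and over an $n^{-3}$-net of the unit sphere of $\mathbb R^{I_L}$ with at most $(3n^3)^L$ points. This suffices, since $|A-\bar A|$ is $\lambda^3\sqrt n$-Lipschitz in $y$ on that sphere. $\square$

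The next lemma is a one-sided restricted isometry estimate. Its proof uses Maurey's empirical method, as in Rudelson and Vershynin [11] and Haviv and Regev [8]. A *mixture* of a family of functions is the expectation of a random element of the family.

**Lemma 7.** *Let $\mathcal D$ be a family of continuous complex functions on $Q$, bounded by $1$. Assume that it has an $n^{-10}$-net for the uniform norm with at most $e^D$ elements, where $D\ge1$. Outside an event of negligible probability, every mixture $f$ of $\mathcal D$ satisfies*
$$\sum_i|f(\xi_i)|^2\lesssim M\|f\|_{L^2(\nu)}^2+D .$$

**Proof.** We condition on Lemma 6(i). We may replace $\mathcal D$ by its net, since this changes a mixture by at most $n^{-10}$.

Fix a dyadic $\eta\in[1/(2n),1]$, and let $p=\lceil\lambda^2/\eta^2\rceil$. There are at most $e^{pD}$ sets $E=\{|g|\ge\eta/2\}$ with $g$ an average of $p$ elements of $\mathcal D$. For each of them, $\mathbb E\exp(\#\{i:\xi_i\in E\})\le e^{2M\nu(E)}$. So, with probability at least $1-e^{-\lambda^2}$, they all satisfy
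$$\#\{i:\xi_i\in E\}\le2M\nu(E)+pD+\lambda^2 .$$

Given a mixture $f$, let $g$ be the average of $p$ independent draws from its mixing law. For each $z$, Hoeffding's inequality gives $\mathbb P(|g(z)-f(z)|>\eta/4)\le4e^{-\lambda^2/64}$. Some $g$ is therefore within $\eta/4$ of $f$ at every $\xi_i$, and also outside a set of $\nu$-measure at most $1/M$. It follows that
$$\#\{i:|f(\xi_i)|\ge\eta\}\le2M\nu(|f|\ge\eta/4)+2+pD+\lambda^2\lesssim\eta^{-2}\big(M\|f\|^2_{L^2(\nu)}+D\big).$$
Multiply by $\eta^2$ and sum over the $O(\lambda)$ values of $\eta$. The indices with $|f(\xi_i)|<1/n$ contribute at most $1$. $\square$

### 3.4 Proof of the lower bound in Theorem 1

By (7), we may assume $M\le n^{3/2}$. We use the example of Section 2.2 with
$$\ell=\big\lceil\lambda^5\max\big(1,(n/M^2)^{1/3}\big)\big\rceil,\qquad w=\sqrt\ell/10,\qquad g(s)=\mathrm{Re}\,g_0(4s/\sqrt\ell).$$
Then $|g|\le1$, $\|g\|_{BV}\ll1$, $g\ge\cos(0.4)$ on $[-w,w]$, and
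$$|\mathbb Eg(s+vZ_1)|\le e^{-9v^2/(2\ell)}\qquad(s,v\in\mathbb R).\tag{9}$$

Let $\psi_i$ be the function in (5) associated with $\xi_i$ and $g$. By Lemma 6(ii), $|\xi_i|_\ell^2\ge\ell/2$. Hence
$$\psi_i\ge0.9\cos(0.4)-0.1-e^{-9/4}\ge1/2\quad\text{on }[-w,w].$$
Given the list, the variables $S_m^i$ are jointly Gaussian. By Lemma 6(ii), their variances lie in $[n/2,2n]$, and $\mathrm{Var}(S_m^i|S_m^j)\ge n/2$ for $j\ne i$. By (9),
$$\mathbb E_Z\psi_i(S_m^i)\quad\text{and}\quad\mathbb E_Z\big(\psi_i(S^i_m)\,\big|\,S_m^j\big),\ j\ne i,\quad\text{are negligible.}\tag{10}$$

Let
$$N=\#\{j:|S_m^j|\le w\},\qquad\mu=M\,\mathbb P(\sqrt m\,|Z_1|\le w),\qquad\Delta=\lambda^3\sqrt{1+\mu}.$$
Note that $\mu$ is of order $M\sqrt{\ell/n}$, so that $\mu\ll\lambda^{5/2}n$.

For fixed $Z$, the variable $N$ is binomial as a function of the list. Up to a negligible probability, the norm of $(Z_1,\dots,Z_m)$ is within $\lambda$ of $\sqrt m$. The mean of this binomial variable is then $\mu+O(\mu\lambda/\sqrt n)=\mu+o(\Delta)$. By Bernstein's inequality, $|N-\mu|>\Delta$ has negligible joint probability. By Markov's inequality, $\mathbb P_Z(|N-\mu|>\Delta)$ is negligible outside a negligible set of lists.

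Fix a list outside the exceptional sets. Let $P$ be the nearest point in $[0,1]$ to
$$\frac{N-(\mu-\Delta)_+}{2\Delta}.$$
This ratio already lies in $[0,1]$ when $|N-\mu|\le\Delta$. Expanding $N$ as a sum of indicators and using (10), we get, for every $i$,
$$\mathbb E_Z[P\psi_i(S_m^i)]=\frac1{2\Delta}\mathbb E_Z\big[\psi_i(S^i_m)\mathbf 1_{|S_m^i|\le w}\big]+O(n^{-10})\gg\frac{\sqrt{\ell/n}}\Delta\gtrsim r(n,M).$$
Finally, $\ell\,\mathbb E_ZP\le\ell\min(1,\mathbb E_ZN)\lesssim1$. After dividing $P$ by a fixed power of $\lambda$, (4) shows that $d\in\mathcal M_n$. The result follows from (5) and (6). $\square$

### 3.5 Conditional characteristic functions in many directions

For $|t|\le1/\lambda$, $z\in Q$ and $x,y\in\mathbb R^{I_L}$, define
$$\Xi_{t,x,y}(z)=e^{\mathrm it\langle z,x\rangle_L}\big(1-e^{\mathrm it^3\bar A(z,y)/6}\big)+R(tz,x,y),\qquad V(x,y)=\sum_{k\in I_L}(1+x_k^4+y_k^2).$$
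Lemma 5 gives
$$\Big|\mathbb E_{n-L}e^{\mathrm it\langle z,d\rangle_L}-e^{-t^2|z|_L^2/2}-\mathbb E_{n-L}\Xi_{t,d,h}(z)\Big|\le|t|^3\,\mathbb E_{n-L}|A-\bar A|(z,h),\tag{11}$$
together with
$$|\Xi_{t,x,y}|\ll\lambda^4\big(|t|^3|y|_L+t^4V\big),\qquad|\Xi_{t,x,y}|\ll nV^{3/4}.\tag{12}$$

For $\lambda^5\le L\le n$, let $\mathcal D_L$ consist of:

- the zero function;
- the functions $\pm e^{\mathrm i\langle\cdot,x\rangle_L}$ with $|x|_L\le n^{100}$;
- the functions $L^2\,\Xi_{t,x,y}/(\lambda^9V(x,y))$ with $|t|\le6\lambda/\sqrt L$ and $x,y\in\mathbb R^{I_L}$.

The last functions are bounded by $1$, by (12) and $V\ge L$. They are smaller than $n^{-10}$ when $V>n^{100}$. On $\{V\le n^{100}\}$, they depend on $2L+1$ parameters of size $n^{O(1)}$, with Lipschitz constant $n^{O(1)}$. The same is true of the exponentials, with $L$ parameters. So Lemma 7 applies to $\mathcal D_L$ with $D\ll L\lambda$.

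From now on we fix a list satisfying Lemma 6, and Lemma 7 for every $\mathcal D_L$. These conditions do not involve $d$. All probabilities below refer to an arbitrary $d\in\mathcal M_n$.

Set
$$U_L=\sum_{k\in I_L}(d_k^4+q_k),\qquad G_L=\{U_L\le L^2/\lambda^3\},\qquad\delta_L=L^{-2}\,\mathbb E_{n-L}U_L .$$
Then
$$V(d,h)\le2U_L,\qquad\mathbb P_{n-L}(G_L^c)\le\lambda^3\delta_L,\qquad\mathbb E\delta_L\le2\alpha/L.\tag{13}$$

**Proposition 8.** *Let $\lambda^5\le L\le n$ and $\lambda/\sqrt L\le|t|\le n$. For an event $B\subset G_L$, put $f_{B,t}(z)=\mathbb E_{n-L}(\mathbf 1_Be^{\mathrm it\langle z,d\rangle_L})$. Almost surely, for every set $W$ of $N$ indices,*
$$\sum_{i\in W}|f_{B,t}(\xi_i)|\lesssim\mathbb P_{n-L}(B)\min(N,\sqrt{NL})+n^{-1}.\tag{14}$$
*If moreover $|t|\le6\lambda/\sqrt L$, then*
$$\sum_{i\in W}|f_{G_L,t}(\xi_i)|\lesssim\min(\delta_L,1)\min(N,\sqrt{NL})+\sqrt{N\delta_L}+n^{-1}.\tag{15}$$

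**Proof.** We first show that $\|f_{B,t}\|_{L^2(\nu)}$ is negligible. As in [1], we expand the square using an independent copy. With $v=\lambda^2/(2L)$, Gaussian integration gives
$$\|f_{B,t}\|^2_{L^2(\nu)}\le2\sup_x\mathbb E_{n-L}\big(\mathbf 1_{G_L}e^{-v|d-x|_L^2}\big).$$
Let $X,X'$ be iid and centered, with variance $1$ and fourth moment $q$. The Cauchy–Schwarz inequality for the Gaussian kernel yields, for every real $u$,
$$\mathbb Ee^{-v(X-u)^2}\le\big(\mathbb Ee^{-v(X-X')^2}\big)^{1/2}\le(1-2v+4v^2q)^{1/2}\le e^{-v+2v^2q}.$$
By successive conditioning,
$$\mathbb E_{n-L}\exp\Big(-v|d-x|_L^2+vL-2v^2\sum_{k\in I_L}q_k\Big)\le1 .$$
On $G_L$ we have $2v^2\sum_{k\in I_L}q_k\le\lambda/2$. Hence $\|f_{B,t}\|_{L^2(\nu)}^2\le2e^{(\lambda-\lambda^2)/2}$.

Next, suppose that $f$ is $c$ times a mixture of $\mathcal D_L$, with $c\ge0$, and that $\|f\|_{L^2(\nu)}\le n^{-10}$. The bound $|f|\le c$, Lemma 7 and the Cauchy–Schwarz inequality give
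$$\sum_{i\in W}|f(\xi_i)|\lesssim c\min(N,\sqrt{NL})+n^{-1}.\tag{16}$$
This applies to $f_{B,t}$ with $c=\mathbb P_{n-L}(B)$. It proves (14), and also (15) when $\delta_L\ge1$.

Assume now that $\delta_L<1$ and $|t|\le6\lambda/\sqrt L$. Put $B'=G_L^c\cap\{U_L\le n^{100}\}$ and
$$f=\mathbb E_{n-L}\big(\Xi_{t,d,h}-\mathbf 1_{B'}e^{\mathrm it\langle\cdot,d\rangle_L}\big).$$
By (13), $f$ is $c$ times a mixture of $\mathcal D_L$, where
$$c=\lambda^9L^{-2}\,\mathbb E_{n-L}V(d,h)+\mathbb P_{n-L}(B')\lesssim\delta_L .$$
By (11) and Markov's inequality,
$$|f_{G_L,t}(z)-f(z)|\le e^{-t^2|z|_L^2/2}+n^{-98}+|t|^3\,\mathbb E_{n-L}|A-\bar A|(z,h).\tag{17}$$
We have $\int e^{-t^2|z|_L^2}d\nu\le2(1+2t^2)^{-L/2}$ and $\mathbb E_{n-L}|h|_L\le L\sqrt{\delta_L}$. With (8), this shows that the first and third terms in (17) are negligible in $L^2(\nu)$. So (16) applies to $f$.

It remains to sum (17) over the points $\xi_i$, $i\in W$. The first term is negligible, since $|\xi_i|_L^2\ge L/2$. By Lemma 6(iii), the third contributes
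$$\lesssim L^{-3/2}\sqrt{NL}\;\mathbb E_{n-L}|h|_L\le\sqrt{N\delta_L}.$$
This proves (15). $\square$

### 3.6 The number of partial sums near prescribed points

Proposition 8 will be applied to the indices whose partial sums are near given points. We need to control their number even on the rare events where the conditional fourth moments are large.

**Proposition 9.** *Let $n/2\le m\le n$, $w\ge\lambda^4$ and $x_1,\dots,x_M\in\mathbb R$. Put $N(w)=\#\{i:|S^i_m-x_i|\le w\}$. For every random variable $Y$ with values in $[0,1]$,*
$$\mathbb E[YN(w)]\lesssim(\mathbb EY+w^{-2})\Big(1+\frac{Mw}{\sqrt n}\Big),\qquad\mathbb EN(w)\lesssim w^{-2}+\frac{Mw}{\sqrt n}.$$

**Proof.** Let $b_k=\lambda^4(w^2+m-k)^{-1/2}\le1$, and
$$E=\Big\{\max_{k\le m}b_k|d_k|\le1,\quad\sum_{k\le m}b_k^3\sqrt{q_k}\le1\Big\}.$$
By Markov's and Minkowski's inequalities,
$$\mathbb P(E^c)\le\alpha\sum_kb_k^4+\alpha\Big(\sum_kb_k^3\Big)^2\lesssim w^{-2}.$$
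We claim that, for every set $J$ of $p\le2\lambda$ indices,
$$\mathbb P\big(E,\ |S_m^i-x_i|\le w\text{ for all }i\in J\big)\ll(10w/\sqrt n)^p,\tag{18}$$
with a constant independent of $p$.

To prove this, let $a_k=(\xi_{ik})_{i\in J}$ and $C_k=w^2\,\mathrm{Id}+\sum_{k<j\le m}a_ja_j^t$. By Lemma 6(ii) and $p\lambda^2\le w$,
$$C_k\ge\big(w^2+m-k-p\lambda^2\sqrt{m-k}\big)\mathrm{Id}\ge\tfrac12(w^2+m-k)\,\mathrm{Id}.$$
Let $\Gamma_k$ be a centered Gaussian vector with covariance $C_k$. With $\mathcal B=\prod_{i\in J}[x_i-2w,x_i+2w]$, define
$$v_k(s)=\mathbb P(s+\Gamma_k\in\mathcal B)+e^{-\lambda^3}.$$
Then $v_{k-1}(s)=\mathbb Ev_k(s+Z_1a_k)$ and $v_0(0)\le(5w/\sqrt n)^p$. Also $v_m(s)\ge2^{-p}$ whenever $|s_i-x_i|\le w$ for all $i\in J$.

Fix $s$, and put $u(y)=v_k(s+ya_k)$ and $\beta=|C_k^{-1/2}a_k|$. Differentiating the Gaussian density gives
$$u^{(j)}(y)=\beta^j\,\mathbb E\big[\mathbf 1_{\mathcal B}(s+ya_k+\Gamma_k)\,\mathrm{He}_j(\Gamma)\big],$$
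where $\Gamma=\langle C_k^{-1}a_k,\Gamma_k\rangle/\beta$ is standard normal and $\mathrm{He}_j$ is the Hermite polynomial. For $1\le j\le3$, we have $|\mathrm{He}_j(\Gamma)|\le\lambda^{2j}$ on $\{|\Gamma|\le\lambda^2\}$, and the complement contributes less than $e^{-\lambda^3}$ to the expectation. Since $\beta\lambda^2\le b_k$,
$$|u^{(j)}|\le b_k^j\,u\qquad(j=1,2,3).$$
In particular $e^{-b_k|y|}\le u(y)/u(0)\le e^{b_k|y|}$.

Let $\tilde u$ be the Taylor polynomial of $u$ of degree two at $0$. Considering $b_k|y|\le1$ and $b_k|y|>1$ separately, we get
$$u(y)\mathbf 1_{b_k|y|\le1}\le\tilde u(y)+3u(0)\,b_k^3|y|^3 .$$
Moreover $\mathbb E_{k-1}\tilde u(d_k)=\mathbb E\tilde u(Z_1)\le v_{k-1}(s)+Cb_k^3u(0)$, and $u(0)\le Cv_{k-1}(s)$. Therefore, with an absolute constant $C'$,
$$\mathbb E_{k-1}\big[v_k(s+d_ka_k)\mathbf 1_{b_k|d_k|\le1}\big]\le v_{k-1}(s)\exp\big(C'b_k^3\sqrt{q_k}\big).$$
It follows that
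$$v_k\big((S_k^i)_{i\in J}\big)\prod_{j\le k}\mathbf 1_{b_j|d_j|\le1}\,e^{-C'b_j^3\sqrt{q_j}}$$
is a supermartingale. Comparing the times $0$ and $m$ proves (18).

By (18), the $p$-th factorial moment of $N(w)$ on $E$ is $\ll(10Mw/\sqrt n)^p$. Taking $p=\lceil\lambda\rceil$ and using Markov's inequality, we obtain, for $w\le\sqrt n$,
$$\mathbb P\big(N(w)>2\lambda+30Mw/\sqrt n\big)\ll\mathbb P(E^c)+n^{-1}\lesssim w^{-2}.\tag{19}$$
For $w>\sqrt n$ the event in (19) is empty.

Let $j^*$ be the first $j\ge0$ such that $N(2^jw)\le2\lambda+30M2^jw/\sqrt n$. By (19), $\mathbb P(j^*=j)\lesssim4^{-j}w^{-2}$ for $j\ge1$. Since $N(w)\le2\lambda+30M2^{j^*}w/\sqrt n$, summing over the values of $j^*$ proves the first assertion. For the second, apply the first with $Y=\mathbf 1_{E^c}$, and (18) with $p=1$. $\square$

### 3.7 End of the proof of Theorem 1

Choose an even function $K$ with $|K(x)|\ll e^{-2\sqrt{|x|}}$, whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. A cutoff in the Gevrey class of order $3/2$ provides one. Put $K_T(x)=TK(Tx)$.

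Let $D_i$ be the difference between the distribution functions of $S_n^i$ and $|\xi_i|Z_1$. The smoothing lemma [7, Section XVI.3, Lemma 1] gives
$$\|D_i\|_\infty\le2\|D_i*F_T\|_\infty+C/(T|\xi_i|),$$
where $F_T$ is the Fejér density with spectrum $[-T,T]$. Note that $F_T=F_T*K_T$. Let $T_0=2\lambda/\sqrt n$, and let $T_*=2^pT_0\le\sqrt n$, where the integer $p\ge0$ will be chosen below. Then
$$\kappa(\theta^i,d)\ll\frac1{T_*\sqrt n}+\|D_i*K_{T_0}\|_\infty+\sum_T\|D_i*(K_{2T}-K_T)\|_\infty,\tag{20}$$
where $T$ runs over the $O(\lambda)$ values $T_0,2T_0,\dots,T_*/2$.

*Low frequencies.* Apply (11), (12) and Lemma 6(iii) with $L=n$. For $|t|\le2T_0$, this gives
$$\sum_i\big|\mathbb Ee^{\mathrm itS_n^i}-e^{-t^2|\xi_i|^2/2}\big|\lesssim M\big(|t|^3\sqrt n+t^4n\big)+|t|^3n\sqrt M .$$
Integrating against $dt/|t|$, we obtain
$$\sum_i\|D_i*K_{T_0}\|_\infty\lesssim M/n+\sqrt{M/n}.\tag{21}$$

*One frequency band.* Fix $T$, and let $g(y)=\int_y^{2y}K(x)\,dx$. Then $|g(y)|\ll e^{-\sqrt{|y|}}$, and the Fourier transform of $g$ is bounded and supported in $\{1\le|t|\le4\}$. Since $T\ge T_0$, the Gaussian part of $D_i*(K_{2T}-K_T)$ is negligible. It therefore suffices to bound
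$$\Sigma=\sum_i\big|\mathbb Eg\big(T(x_i-S_n^i)\big)\big|$$
uniformly in $x_1,\dots,x_M$.

Let $L_0=\lceil\max(\lambda^2/T^2,\lambda^5)\rceil$, and consider the lengths $L_j=2^jL_0\le n/2$. Set
$$B_0=G_{L_0},\qquad B_j=G_{L_j}\setminus(G_{L_0}\cup\dots\cup G_{L_{j-1}}).$$
By (13), $\mathbb P(B_j)\lesssim1/L_j$ for $j\ge1$. The complement of $\bigcup_jB_j$ has probability $\lesssim1/n$, and so contributes $\lesssim M/n$ to $\Sigma$.

Fix $j$, and write $B=B_j$, $L=L_j$, $m=n-L$ and $w=2\lambda^3\sqrt L$. Let $W=\{i:|S_m^i-x_i|\le w\}$ and $N=\#W$. Both are $\mathcal F_m$-measurable.

For $k\in I_L$, the variables $y_k=\pm\xi_{ik}d_k/(\lambda\sqrt L)$ have conditional variances at most $1/L$, and they are bounded by $1$ on $G_L$. Since $e^y\mathbf 1_{y\le1}\le1+y+y^2$, successive conditioning gives
$$\mathbb P\big(G_L,\ |S_n^i-S_m^i|>w/2\big)\le2e^{1-\lambda^2}.$$
As $Tw/2\ge\lambda^4$, the decay of $g$ shows that the indices outside $W$ make a negligible contribution.

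For $i\in W$, Fourier inversion gives
$$\big|\mathbb E_m\big[\mathbf 1_B\,g(T(x_i-S_n^i))\big]\big|\ll\frac1T\int_{T\le|t|\le4T}|f_{B,t}(\xi_i)|\,dt .$$
We distinguish two cases.

- If $j=0$ and $\lambda^2/T^2\ge\lambda^5$, then $4T\le6\lambda/\sqrt L$. We use (15) and put $Y=\min(\delta_L,1)$.
- Otherwise $j\ge1$ or $L\le2\lambda^5$. We use (14) and put $Y=\mathbb P_m(B)$.

In both cases $0\le Y\le1$ and $\mathbb EY\lesssim1/L$, and the contribution of $B$ to $\Sigma$ is
$$\lesssim\mathbb E\big[Y\min(N,\sqrt{NL})\big]+\mathbb E\sqrt{N\delta_L}+n^{-1}.\tag{22}$$

Put $z=L^{-1}+M(nL)^{-1/2}$. By Proposition 9, (13) and the Cauchy–Schwarz inequality,
$$\mathbb E[YN]\lesssim z,\qquad\mathbb E[Y\sqrt{NL}]\le\big(L\,\mathbb EY\,\mathbb E[YN]\big)^{1/2}\lesssim\sqrt z,$$
and
$$\mathbb E\sqrt{N\delta_L}\le(\mathbb EN\,\mathbb E\delta_L)^{1/2}\lesssim L^{-1}+\sqrt M\,(nL)^{-1/4}.$$
The function $z\mapsto\min(z,\sqrt z)$ is subadditive. Hence (22) is $\lesssim L^{-1}+\sqrt M\,(nL)^{-1/4}$.

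*Conclusion.* All the lengths used are at least $L_*=\max(1,T_*^{-2})$. Summing over $j$ and $T$, and using (20) and (21), we get
$$\frac1M\sum_i\kappa(\theta^i,d)\lesssim\frac1{T_*\sqrt n}+\frac1{ML_*}+\frac1{\sqrt M\,(nL_*)^{1/4}}+\frac1{\sqrt{nM}}+\frac1n .$$
If $M\le\sqrt n$, take $T_*$ within a factor $2$ of $(M/\sqrt n)^{1/3}$. The first three terms are then of order $(nM)^{-1/3}$, and the other two are smaller. If $M\ge\sqrt n$, take $T_*$ within a factor $2$ of $\sqrt n$. The sum is then $\ll n^{-1/4}M^{-1/2}+n^{-1}$. This proves the upper bound for $M\le n^2$, outside a negligible set of lists.

If $M>n^2$, split the list into blocks with sizes between $n^{3/2}$ and $n^2$, and apply the result to each block. The proportion of indices lying in exceptional blocks has negligible expectation. By Markov's inequality, it is at most $1/n$ outside an event of negligible probability. Since $\kappa\le1$, the theorem follows. $\square$

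### 3.8 Proof of Proposition 4

(i) Let $(X_k)$ be iid two-valued variables whose first four moments are $0,1,1,2$. For $\tau\in\{-1,1\}^n$, let $d^\tau=(\tau_kX_k)_{k\le n}$. For $|t|\le1$, Lemma 5 gives
$$\mathbb Ee^{\mathrm it\langle\theta,d^\tau\rangle}=\exp\Big(-\frac{t^2}2-\frac{\mathrm it^3}6\sum_k\tau_k\theta_k^3\Big)+O\Big(\sum_k\theta_k^4\Big).$$
Applying (6) to $\mathrm{Im}\,g_0$, and then (7), we get
$$\Big|\sum_k\tau_k\theta_k^3\Big|\ll\kappa(\theta,d^\tau)+\kappa(\theta,\varepsilon).$$
With $\sigma$ ranging over $\{-1,1\}^M$, Khintchine's and Jensen's inequalities give
$$\max_\tau\sum_i\Big|\sum_k\tau_k(\theta^i_k)^3\Big|=\max_\sigma\sum_k\Big|\sum_i\sigma_i(\theta_k^i)^3\Big|\gg\sum_k\Big(\sum_i(\theta_k^i)^6\Big)^{1/2}\ge\sqrt{M/n}.$$
Together with (7), this shows that $\varepsilon$ or one of the $d^\tau$ has the required property.

(ii) Write $\theta_k^i=H_{ik}a_k$, where $a_k=c_nn^{-2k/n}$ and $c_n^2$ is of order $\lambda/n$. For $|t|\le n$, the set $\{k:|t|a_k\le\lambda^2/\sqrt n\}$ is a final segment $I_L$ containing every $k\ge n/2$. On it, $|t|a_k\le b$, where $b=\lambda^2\min(|t|,1)/\sqrt n$.

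Apply Lemma 5 on $I_L$ with $s=t\theta^i$. If $L<n$, the first $\lfloor n/\lambda\rfloor$ indices of $I_L$ satisfy $|s_k|\gg\lambda^2/\sqrt n$. Then $t^2\ge|s|_L^2\gg\lambda^3$, so both $e^{-|s|_L^2/2}$ and $e^{-t^2/2}$ are negligible. Whether or not $L=n$, we obtain
$$\big|\mathbb Ee^{\mathrm it\langle\theta^i,d\rangle}-e^{-t^2/2}\big|\ll\mathbb E\Big|\sum_{k\in I_L}H_{ik}(ta_k)^3h_k\Big|+nb^4 .$$
The matrix $H$ has operator norm at most $\sqrt{2\max(M,n)}$, and $\mathbb E|h|\le\sqrt{\alpha n}$. So the average over $i$ of the right-hand side is
$$\ll\big(1+\sqrt{n/M}\big)\,b^3\sqrt n+nb^4\lesssim\min(|t|,1)^3\Big(\frac1n+\frac1{\sqrt{nM}}\Big).$$
Esseen's smoothing inequality on $[-n,n]$ completes the proof. $\square$
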